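# Monotone Convergence in the Integration Formula for Fenchel Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex function is recovered from its subdifferential as a limit of sums over equally spaced points of a segment. We ask when these sums increase. For a finite convex function on an open convex subset of $\mathbb R^n$, they can be made nondecreasing on all segments of each compact convex subset, by adding a quadratic, if and only if the third derivatives along lines are locally pseudomeasures, uniformly in the line. In one variable, eventual monotonicity on every segment along a subsequence $\{m_k\}$ with regular gaps forces the derivative to be locally absolutely continuous exactly when $\sum (m_{k+1}-m_k)^3/m_k^2<\infty$. Monotonicity on a single segment already forces the odd part of the function about the midpoint to be locally $C^{1,\gamma}$ inside the segment, for every $\gamma<1$.

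**Keywords** Convex functions · Fenchel subdifferential · Monotone Riemann sums · Pseudomeasures

**Mathematics Subject Classification (2020)** 26B25 · 41A55 · 42A38

## 1 Introduction

R.T. Rockafellar [13] showed how to reconstruct a convex function from its subdifferential. Building on an argument of P. Kocourek [8], J.E. Martínez-Legaz [11, Theorem 1] found that equally spaced points and one selection suffice. If $f$ is a finite convex function on an open convex set $\Omega\subseteq\mathbb R^n$ and $s$ is a selection of $\partial f$, then $f(x)-f(x_0)$ is both the limit and the supremum of

$$S_m(x_0,x):=\frac1m\Big\langle x-x_0,\sum_{i=0}^{m-1}s\big(x_0+\tfrac im(x-x_0)\big)\Big\rangle .$$

He noticed that this sequence can fail to be monotone for the absolute value, although it is always nondecreasing along a chain of successive multiples [11, Proposition 2]. We ask which convex functions make the sequence, or a prescribed subsequence, nondecreasing.

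On a fixed segment, $S_m$ is a left Riemann sum. The search for conditions ensuring the monotonicity of such sums goes back to L. Fejér. G. Szegő and P. Turán [16] proved it for monotone integrands that are convex or concave. Related sufficient conditions are due to G. Bennett and G. Jameson [1] and, in terms of the symmetrized integrand, to D. Borwein, J.M. Borwein and B. Sims [2]. L. Bouthat [3] surveys the subject, adds sufficient conditions based on Fourier series, and also gives necessary conditions. To our knowledge, no earlier result deduces smoothness from monotonicity. Smoothness has been deduced from fast convergence of the trapezoidal rule [4, 10, 12]. However, adding up the monotonicity inequalities only gives the rate $O(1/m)$, which every monotone integrand has.

Our main result characterizes, locally and up to the addition of a quadratic, the functions whose sums are nondecreasing on all segments. In one variable, the hypothesis of Szegő and Turán says that $f'''$ is a measure of constant sign. The exact condition, up to quadratics, is that $f'''$ be locally a *pseudomeasure*, that is, a distribution with bounded Fourier transform. For subsequences, in one variable, we find a threshold for absolute continuity of $f'$: eventual monotonicity on every segment forces it along the primes, but not along the squares. We also obtain a smoothness condition that is necessary for monotonicity on a single segment.

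We use [14] for convex analysis and [15] for Fourier analysis. Throughout, $\Omega$, $f$ and $s$ are as above, cutoff functions are real, and derivatives are distributional unless stated otherwise. We write $e(t):=e^{2\pi it}$ and $\hat\nu(\xi):=\int e(-\xi t)\,d\nu(t)$. The function $\psi(t):=\frac12-t+\lfloor t\rfloor$ has the expansion

$$\psi(t)=\sum_{j\ge1}\frac{\sin 2\pi jt}{\pi j}=\sum_{j\neq0}\frac{e(jt)}{2\pi ij},\tag{1}$$

which converges in $L^2(0,1)$, and boundedly off the integers.

Section 2 contains the characterization, Section 3 treats subsequences, and Section 4 treats a single segment.

## 2 Monotonicity on All Segments for Functions Defined on $\mathbb R^n$

We say that $f$ has *monotone sums* on a convex set $K\subseteq\Omega$ if, for some selection $s$, one has $S_m(x_0,x)\le S_{m+1}(x_0,x)$ for all $x_0,x\in K$ and $m\ge1$. For a continuous compactly supported function $h$ on $\mathbb R^n$, put

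$$[h]:=\sup_{y\in\mathbb R^n,\ \|v\|=1,\ \xi\in\mathbb R}\ |2\pi\xi|^3\Big|\int_{\mathbb R}h(y+tv)e(-\xi t)\,dt\Big| .$$

Thus $[h]<\infty$ means that the third derivatives of $h$ along lines are uniformly bounded pseudomeasures.

**Theorem 1** *The following statements are equivalent:*

(i) *For every compact convex $K\subset\Omega$ there is $\lambda\ge0$ such that $f+\frac\lambda2\|\cdot\|^2$ has monotone sums on $K$.*

(ii) *$[\chi f]<\infty$ for every $\chi\in C_c^\infty(\Omega)$.*

*When they hold, one can take $\lambda=5[\chi f]$, for any $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$.*

The proof uses three lemmas. The first is the first-order Euler–Maclaurin formula, with attention paid to jumps. Given $x_0,x\in\Omega$, the function $g(u):=\langle x-x_0,s(x_0+u(x-x_0))\rangle$ is nondecreasing on $[0,1]$. Hence

$$g(u)=g(0)+\nu([0,u))+\kappa(u)\nu(\{u\}),$$

where $\nu$ is a positive measure on $[0,1]$ of mass $M:=g(1)-g(0)$, and $\kappa$ is a Borel function with $0\le\kappa\le1$, $\kappa(0)=0$ and $\kappa(1)=1$. Set

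$$A_m:=\int\big((1-\kappa(t))\psi(mt+)+\kappa(t)\psi(mt-)\big)\,d\nu(t).$$

Then $|A_m|\le M/2$. If $\nu$ has no rational atoms, $A_m=\int\psi(mt)\,d\nu(t)$.

**Lemma 1** *One has*

$$f(x)-f(x_0)-S_m(x_0,x)=\frac{M/2+A_m}m,\qquad f(x_0)-f(x)-S_m(x,x_0)=\frac{M/2-A_m}m.\tag{2}$$

*For $m<m'$ and $\delta:=(m'-m)/m$, the inequality $S_m(x_0,x)\le S_{m'}(x_0,x)$ is equivalent to*

$$A_{m'}-A_m\le\delta\,(M/2+A_m),\tag{3}$$

*and so implies $A_{m'}-A_m\le\delta M$.*

*Proof* Consider the function equal to $0$ for $u<t$, to $\kappa(t)$ at $t$, and to $1$ for $u>t$. Its integral over $[0,1]$ exceeds its $m$th left Riemann sum by

$$\frac1m\Big(\frac12+(1-\kappa(t))\psi(mt+)+\kappa(t)\psi(mt-)\Big).$$

Integration with respect to $\nu$ gives the first identity. The second follows from $S_m(x_0,x)+S_m(x,x_0)=-M/m$. The remaining assertions follow from the first identity and $|A_m|\le M/2$. □

**Lemma 2** *Let $n=1$. Suppose that $f''=\lambda+w$ on $\Omega$, where $\lambda$ is constant and $w\in L^2(\mathbb R)$ satisfies $|2\pi\xi\,\hat w(\xi)|\le B$ a.e. If $f''\ge5B$ a.e. on $\Omega$, then $f$ has monotone sums on $\Omega$.*

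*Proof* For $L:=x-x_0\ne0$, replacing $f$ by $u\mapsto L^{-2}f(x_0+Lu)$ preserves the hypotheses. So we may assume $x_0=0$ and $x=1$, and then $M\ge5B$.

For integers $N\ge0$ put $\rho_N:=N\int_0^1w(u)\sin(2\pi Nu)\,du$. The Fourier transform of $\mathbf 1_{[0,1]}(u)\sin 2\pi Nu$ is $N(1-e(-\xi))/(2\pi(N^2-\xi^2))$. Parseval's formula and partial fractions give

$$\rho_N=\frac1{2\pi}\int\xi\,\hat w(-\xi)\,(1-e(-\xi))\Big(\frac1\xi-\frac1{2(\xi-N)}-\frac1{2(\xi+N)}\Big)d\xi .$$

For integers $j\ge1$, using the symmetry $\xi\mapsto j-\xi$ in the second inequality, we obtain

$$\begin{aligned}|\rho_{N+j}-\rho_N|&\le\frac B{2\pi^2}\int\frac{j\,|\sin\pi\xi|}{|\xi|\,|\xi-j|}\,d\xi\le\frac{2B}{\pi^2}\int_0^\infty\min\Big\{\pi,\frac1\xi\Big\}\min\Big\{2,\frac j\xi\Big\}d\xi\\&=\frac{2B}{\pi^2}\Big(4+2\log\frac{\pi j}2\Big)\le B(1+\log j).\end{aligned}$$

Since $\rho_0=0$, we also have $|\rho_{jm}|\le mB(1+\log j)$. By (1), $A_m=\frac1{\pi m}\sum_{j\ge1}j^{-2}\rho_{jm}$. Hence (2) yields

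$$\begin{aligned}m(m+1)(S_{m+1}-S_m)&=\frac M2+\frac1\pi\sum_{j\ge1}\frac1{j^2}\Big(\rho_{jm}-\rho_{j(m+1)}+\frac{\rho_{jm}}m+\frac{\rho_{j(m+1)}}{m+1}\Big)\\&\ge\frac{5B}2-\frac{3B}\pi\sum_{j\ge1}\frac{1+\log j}{j^2}\ge0,\end{aligned}$$

because the last series has sum less than $2.6$. □

The third lemma extracts Fourier decay from one inequality between two sums. For $n=1$, call a pair $(a,b)$ *generic* if none of the points $a+q(b-a)$, $q\in\mathbb Q\cap[0,1]$, is an atom of the measure $f''$.

**Lemma 3** *Let $U,V$ be nonempty bounded open intervals with $\sup U<\inf V$, let $I:=[\inf U,\sup V]$, and let $\chi\in C_c^\infty((\sup U,\inf V))$. There are $C$ and $0<c_1<c_2$, depending only on $U,V,\chi$, with the following property. If $n=1$, $I\subset\Omega$, $\mu:=f''$, $m<m'$, and $S_m(a,b)\le S_{m'}(a,b)$ for all generic $(a,b)\in U\times V$, then*

$$|\widehat{\chi\mu}(\xi)|\le C\mu(I)\,\frac{m'-m}m\qquad\text{for }\ c_1m\le|\xi|\le c_2m .$$

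*Proof* We restrict $\mu$ to $I$ and may assume $\mu(I)=1$. Put $d:=m'-m$ and $\delta:=d/m\ge1/m$. Choose $\phi\in C_c^\infty(U)$ with $\phi\ge0$ and $\int\phi=1$, and a nondegenerate compact interval $W\subset(0,\infty)$, such that $\operatorname{supp}\phi+L\subset V$ whenever $1/L\in W$. Fix $c_1<c_2$ in the interior of $W$. All constants below depend only on these choices and on $\chi$.

Let $1/L\in W$ and $\Gamma(u):=\psi(m'u)-\psi(mu)$, and define

$$D(a):=\int_{[a,a+L]}\Gamma\Big(\frac{t-a}L\Big)d\mu(t).$$

The pair $(a,a+L)$ is generic for all but countably many $a\in\operatorname{supp}\phi$, and for these $a$ Lemma 1 gives $D(a)\le\delta$.

Put $p_t(N):=L\int_0^1\phi(t-Lu)e(Nu)\,du$. Integration by parts gives $|p_t(N)|\le C/|N|$ for $N\ne0$. For $l\in\{0,m\}$, the substitution $a=t-Lu$ and (1) give

$$\int\phi(a)e\Big(-\frac{la}L\Big)D(a)\,da=\int e\Big(-\frac{lt}L\Big)\sum_{j\ne0}\frac{p_t(l+jm')-p_t(l+jm)}{2\pi ij}\,d\mu(t).\tag{4}$$

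For $l=0$ the series is $O(1/m)$, so $\int\phi D=O(\delta)$. Since $|D|\le2\delta-D$ a.e. on $\operatorname{supp}\phi$, we get $\int\phi|D|=O(\delta)$. Thus the left side of (4) is $O(\delta)$ for $l=m$ too.

For $j\notin\{0,-1\}$, both $|m+jm'|$ and $|m+jm|$ are at least $|j|m/2$. When $l=m$, these terms therefore contribute $O(1/m)$. The term $j=-1$ remains, and we conclude that

$$\big|\widehat{\Phi_L\mu}(m/L)\big|\le C\delta,\qquad\text{where }\ \Phi_L(t):=L\int_0^1\phi(t-Lu)\big(1-e(-d\,u)\big)du.\tag{5}$$

It remains to replace $\Phi_L$ by $\chi$. Fix $\xi\in[c_1m,c_2m]$ and $L:=m/\xi$. We claim that

$$\big|\widehat{\Phi_L\mu}(\xi+\eta)\big|\le C\delta(1+|\eta|)\qquad\forall\eta\in\mathbb R.\tag{6}$$

If $(\xi+\eta)/m\in W$, apply (5) with $L':=m/(\xi+\eta)$ and use

$$\|\Phi_L-\Phi_{L'}\|_\infty\le C|L-L'|\le C'|\eta|/m\le C'\delta|\eta|.$$

Otherwise $\delta|\eta|\ge|\eta|/m$ is bounded away from zero, and (6) follows from $|\Phi_L|\le2$.

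For $\sup U<t<\inf V$ we have $\operatorname{supp}\phi\subset(t-L,t)$, so

$$\Phi_L(t)=1-e(-d\,t/L)\,\hat\phi(-d/L).$$

Now $d/L\ge\min W$, $\sup_{|\eta|\ge\min W}|\hat\phi(\eta)|<1$, and $\hat\phi$ decreases rapidly. Hence $h:=\chi/\Phi_L$ is bounded in $C^3$, uniformly in $d$ and $L$, and $|\hat h(\eta)|\le C(1+|\eta|)^{-3}$. By (6),

$$\widehat{\chi\mu}(\xi)=\int\hat h(-\eta)\,\widehat{\Phi_L\mu}(\xi+\eta)\,d\eta=O(\delta).$$

Negative $\xi$ are handled by conjugation. □

*Proof of Theorem* 1 Assume (ii), and let $\chi=1$ on an open convex neighborhood $\Omega'$ of $K$. On any line, parametrized with unit speed, the second derivative $w$ of $\chi f$ lies in $L^2$ and satisfies $|2\pi\xi\,\hat w(\xi)|\le[\chi f]$. Moreover, $w\ge0$ on the part of the line inside $\Omega'$. Lemma 2 gives (i) with $\lambda=5[\chi f]$.

Assume (i). By a partition of unity, we may suppose that $\chi$ is supported in an open ball $B(z,r)$ with $K:=\overline B(z,5r)\subset\Omega$. Quadratics satisfy (ii), so we may also suppose that $f$ itself has monotone sums on $K$.

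Write a line meeting $B(z,r)$ as $y+tv$, where $\|v\|=1$ and $y$ is its point nearest to $z$. Put $\varphi(t):=f(y+tv)$ and $\zeta(t):=\chi(y+tv)$. Then $\zeta$ is supported in $(-r,r)$. The supremum of $|\varphi|$ on $[-4r,4r]$ and the mass of $\varphi''$ there are bounded independently of the line.

Fix $\chi_0\in C_c^\infty((-3r,3r))$ equal to $1$ on $[-2r,2r]$. Apply Lemma 3 with $U=(-4r,-3r)$, $V=(3r,4r)$ and $m'=m+1$. The intervals $[c_1m,c_2m]$ cover a half-line, so

$$|\widehat{\chi_0\varphi''}(\xi)|\le\frac C{1+|\xi|}\qquad\forall\xi\in\mathbb R,\tag{7}$$

with $C$ independent of the line.

Define $\Psi$ by $\hat\Psi(\xi):=-(2\pi\xi)^{-2}\widehat{\chi_0\varphi''}(\xi)$ for $|\xi|\ge1$ and $\hat\Psi(\xi):=0$ otherwise. Then $|\hat\Psi(\xi)|\le C(1+|\xi|)^{-3}$, and

$$(\varphi-\Psi)''(t)=\int_{-1}^1\widehat{\chi_0\varphi''}(\xi)e(\xi t)\,d\xi\qquad(|t|<2r).$$

So $\varphi-\Psi$ is uniformly bounded in $C^3([-r,r])$. The Fourier transforms of both terms of $\zeta\varphi=\zeta\Psi+\zeta(\varphi-\Psi)$ are therefore $O((1+|\xi|)^{-3})$, uniformly in the line. This is (ii). □

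The quadratic cannot be omitted, even for analytic functions. For $f(t)=|t|$ one has $S_2(-2,3)=0$ and $S_3(-2,3)=-5/3$. No node is at the origin, so $S_3(-2,3)<S_2(-2,3)$ also holds for $\sqrt{t^2+\varepsilon}$ when $\varepsilon>0$ is small.

**Corollary 1** *If $f$ has monotone sums on $\Omega$, then $f\in W^{2,p}_{\rm loc}\cap H^\sigma_{\rm loc}$ for all $p<\infty$ and $\sigma<5/2$. In particular, $\partial f$ is single valued and locally Hölder continuous of every order $\gamma<1$.*

*Proof* By Theorem 1, the restrictions of $\chi f$ to lines have Fourier transforms bounded by $C(1+|\xi|)^{-3}$. The Hausdorff–Young inequality and Fubini's theorem give $\partial_v^2(\chi f)\in L^p$ for every direction $v$ and $2\le p<\infty$. Polarization gives the mixed derivatives. Plancherel's theorem gives $\int|\xi_i|^{2\sigma}|\widehat{\chi f}(\xi)|^2d\xi<\infty$ for each coordinate $i$ and $0\le\sigma<5/2$. The last assertion is Morrey's embedding. □

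These ranges are optimal. Lemma 2, with $B=2$, applies to $f''=10+\mathbf 1_{[0,1]}$, and this $f$ is not in $H^{5/2}_{\rm loc}$. Next, the Fourier transform of $\log^+(1/|t|)$ is $\frac1{\pi\xi}\int_0^{2\pi\xi}\frac{\sin u}u\,du$. So if $\{q_k\}$ enumerates the rationals, Lemma 2 applies, with $B=4$, to

$$f''(t)=20+\sum_{k\ge1}2^{-k}\log^+\frac1{|t-q_k|}.$$

This $f$ has monotone sums on $\mathbb R$, but $f'$ is Lipschitz on no interval. In particular, on no interval is $f'$ a linear combination of integrands covered by [16].

## 3 Monotone Subsequences for Functions of One Variable

In this section $n=1$, $\{m_k\}$ is a strictly increasing sequence of positive integers, and $d_k:=m_{k+1}-m_k$. We say that $f$ has *eventually monotone sums along* $\{m_k\}$ if, for some selection and every $x_0,x\in\Omega$, the sequence $S_{m_k}(x_0,x)$ is nondecreasing from some index on. The index may depend on $x_0$ and $x$.

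Call $\omega:[1,\infty)\to(0,\infty)$ *regular* if, for some $0<\alpha\le\beta<1$, the function $\xi^\alpha\omega(\xi)$ is nonincreasing and $\xi^\beta\omega(\xi)$ is nondecreasing. The sequence $\{m_k\}$ has *regular gaps* if $d_k/m_k$ lies between two positive multiples of $\omega(m_k)$ for some regular $\omega$.

**Theorem 2** (a) *If $\sum_kd_k^3/m_k^2<\infty$, then every $f$ with eventually monotone sums along $\{m_k\}$ satisfies $f''\in L^2_{\rm loc}(\Omega)$. In particular, $f'$ is locally absolutely continuous.*

(b) *If $\sum_kd_k^3/m_k^2=\infty$ and the gaps are regular, there is a convex $f\in C^1(\mathbb R)$ with eventually monotone sums along $\{m_k\}$ such that $f''$ is a nonzero singular measure.*

The two parts rest on the next two lemmas.

**Lemma 4** *Suppose that $d_k/m_k\to0$ and that $f$ has eventually monotone sums along $\{m_k\}$. For each $\chi\in C_c^\infty(\Omega)$ there are $c,C>0$ such that, for all $k$,*

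$$|\widehat{\chi f''}(\xi)|\le C\,d_k/m_k\qquad\text{for }\ cm_k\le|\xi|\le cm_{k+1}.$$

*Proof* Take open intervals $U_0,V_0$, relatively compact in $\Omega$, with $\operatorname{supp}\chi\subset(\sup U_0,\inf V_0)$. The generic pairs in $U_0\times V_0$ are obtained by deleting countably many lines, so they form a Baire space. Every $S_m$ is continuous on this space. It is covered by the closed sets

$$\{(a,b):S_{m_k}(a,b)\le S_{m_{k+1}}(a,b)\ \ \forall k\ge l\},\qquad l=1,2,\dots$$

Hence one of these sets contains all generic pairs of some open rectangle $U\times V\subseteq U_0\times V_0$. Lemma 3 gives the estimate with $c=c_1$ for large $k$, since eventually $c_1m_{k+1}\le c_2m_k$. Enlarging $C$ covers the other indices. □

The next lemma is a version of the theorem of O.S. Ivašev-Musatov [7]; see also T.W. Körner [9]. The use of oscillations of increasing frequency comes from that theory. We include a proof because we need uniformity over intervals.

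**Lemma 5** *If $\omega$ is regular and $\int_1^\infty\omega^2=\infty$, there is a nonzero, positive, nonatomic, singular measure $\mu$ on $[0,1]$ such that*

$$\sup_J\Big|\int_Je(-\xi t)\,d\mu(t)\Big|=o(\omega(\xi))\qquad(\xi\to+\infty),$$

*where $J$ ranges over all subintervals of $[0,1]$.*

*Proof* Normalize $\omega(1)=1/2$ and set $\omega:=1/2$ on $[0,1]$. For $h\in C^1([0,1])$ and $\xi\ge0$ put

$$R(h,\xi):=\frac1{\omega(\xi)}\sup_J\Big|\int_Jh(t)e(-\xi t)\,dt\Big|.$$

Since $\xi\omega(\xi)\to\infty$, we have $R(h,\xi)\to0$ as $\xi\to\infty$.

For $N\ge2$ define $v_N:[0,1]\to[N,\infty)$ by $\int_N^{v_N(t)}\omega^2=t$, and let $\theta_N(t):=\int_0^tv_N$. Thus $\theta_N''=\omega(v_N)^{-2}$. We claim that, with an absolute constant $C_0$,

$$\lim_{N\to\infty}\sup_{\xi<N/2}R(h\cos2\pi\theta_N,\xi)=0,\qquad\limsup_{N\to\infty}\ \sup_{\xi\ge0}R(h\cos2\pi\theta_N,\xi)\le C_0\|h\|_\infty.\tag{8}$$

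We use van der Corput's estimates [15, Chap. VIII, §1.2]. If $F\in C^2(J)$ is real, $F'$ is monotone, and $|F^{(r)}|\ge\Lambda>0$ on $J$, where $r=1$ or $2$, then

$$\Big|\int_Jh\,e(F)\Big|\le C\Lambda^{-1/r}\Big(\|h\|_\infty+\int_J|h'|\Big).$$

Our phases are $F(t)=\pm\theta_N(t)-\xi t$. Let $J_\xi:=\{t:\xi/2\le v_N(t)\le2\xi\}$. For the minus sign, and for the plus sign outside $J_\xi$, one has $|F'|\ge\frac12\max\{N,\xi\}$. These parts contribute $O_h(N^{\beta-1})$ to $R$. Since $J_\xi$ is empty for $\xi<N/2$, the first assertion in (8) follows.

For the plus sign, $F''\ge\frac14\omega(\xi)^{-2}$ on $J_\xi$. The subinterval of $J_\xi$ where $|F'|\le\omega(\xi)^{-3/2}$ thus has length at most $8\omega(\xi)^{1/2}$. By the case $r=2$, it contributes at most $C_0(\|h\|_\infty+8\omega(\xi)^{1/2}\|h'\|_\infty)$ to $R$. By the case $r=1$, the rest of $J_\xi$ contributes $O_h(\omega(\xi)^{1/2})$. As $\omega(\xi)\le\omega(N/2)\to0$, (8) is proved. The case $r=1$ also shows that

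$$\int_0^1h\cos2\pi\theta_N\to0,\qquad\int_0^1h\cos^22\pi\theta_N\to\frac12\int_0^1h.\tag{9}$$

Starting from $P_0:=1$, define positive $C^1$ functions by

$$P_k:=P_{k-1}+\Delta_k,\qquad\Delta_k:=\frac1{\sqrt k}\,\frac{P_{k-1}}{1+P_{k-1}}\cos2\pi\theta_{N_k},$$

and put $H_k:=\int_0^1\sqrt{P_k}$. Let $X_1:=1$. Given $P_{k-1}$ and $X_k$, choose $N_k$ so large that:

1. $R(\Delta_k,\xi)\le2^{-k}$ for $\xi\le X_k$, and $R(\Delta_k,\xi)\le2C_0/\sqrt k$ for all $\xi$;
2. $\big|\int_0^1P_l^{-1/2}\Delta_k\big|\le2^{-k}$ for all $l<k$;
3. $H_k\le H_{k-1}-\frac1{25k}\int_0^1\sqrt{P_{k-1}}\,(1+P_{k-1})^{-2}$.

This is possible by (8), (9) and the inequality $\sqrt{1+u}\le1+u/2-u^2/12$ for $|u|\le1$. Then choose $X_{k+1}>X_k+1$ such that $R(\Delta_k,\xi)\le2^{-k}$ for $\xi\ge X_{k+1}$.

By condition 1 at $\xi=0$, we have $\frac12\le\int_0^1P_k\le\frac32$, and the functions $t\mapsto\int_0^tP_k$ converge uniformly. Their limit is the distribution function of a nonzero nonatomic measure $\mu$. Integrals of continuous functions over intervals pass to the limit. So, for $X_l\le\xi\le X_{l+1}$,

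$$\frac1{\omega(\xi)}\sup_J\Big|\int_Je(-\xi t)\,d\mu\Big|\le R(1,\xi)+\frac{2C_0}{\sqrt l}+\sum_k\min\{R(\Delta_k,\xi),2^{-k}\}.$$

The right side tends to zero as $\xi\to\infty$, by dominated convergence.

It remains to prove singularity. Since $\sqrt P\le\big(\sqrt P\,(1+P)^{-2}\big)^{1/5}(1+P)^{4/5}$, Hölder's inequality and condition 3 give $H_k\le H_{k-1}-cH_{k-1}^5/k$ with $c>0$ fixed. Hence $H_k\to0$. If $w$ is the density of the absolutely continuous part of $\mu$, the Cauchy–Schwarz inequality and condition 2 yield

$$\Big(\int_0^1\sqrt w\Big)^2\le H_l\int P_l^{-1/2}d\mu\le H_l(H_l+2^{-l})\to0 .$$

So $w=0$. □

*Proof of Theorem* 2 (a) Convergence of the series implies $d_k/m_k\to0$. By Lemma 4,

$$\int_{|\xi|\ge cm_1}|\widehat{\chi f''}|^2\le C\sum_kd_k\,(d_k/m_k)^2<\infty,$$

so $\chi f''\in L^2$ for every $\chi\in C_c^\infty(\Omega)$.

(b) Regularity of the gaps gives $m_{k+1}/m_k\to1$. Therefore $\int_{m_k}^{m_{k+1}}\omega^2$ is comparable to $d_k^3/m_k^2$, and $\int_1^\infty\omega^2=\infty$. Take $f''=\mu$ from Lemma 5. Then $f\in C^1(\mathbb R)$.

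Fix $x_0\ne x$ and put $L:=|x-x_0|$. Since $\mu$ has no atoms, (1) can be integrated term by term. For $m\ge L$ one has $\omega(jm/L)\le j^{-\alpha}\omega(m/L)$, so as $m\to\infty$,

$$|A_m|\le o(1)\sum_{j\ge1}\frac{\omega(jm/L)}j=o(\omega(m)).$$

If $M=0$, all the sums coincide. If $M>0$, then (3) holds with $m=m_k$ and $m'=m_{k+1}$ for large $k$, because its left side is $o(d_k/m_k)$ and $A_{m_k}\to0$. □

**Corollary 2** *Let $p\ge1$. Eventual monotonicity of the sums along $\{\lfloor k^p\rfloor\}$ forces $f'$ to be locally absolutely continuous if and only if $p<2$. Eventual monotonicity along the primes also forces it.*

*Proof* In the first case $d_k^3/m_k^2$ is comparable to $k^{p-3}$. For $p\ge2$ the gaps are regular, with $\omega(\xi)=\xi^{-1/p}$.

For the primes, D.R. Heath-Brown [6] proved that $\sum_{m_k\le X}d_k^2=O(X^{23/18+\varepsilon})$ for every $\varepsilon>0$. Hence $\sum_{m_k\le X}d_k^3=O(X^{23/12+3\varepsilon/2})$. Summing over dyadic ranges shows that the series in Theorem 2 converges. □

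For bounded gaps, eventual monotonicity improves, up to a quadratic, to monotonicity of the whole sequence.

**Corollary 3** *If $\{d_k\}$ is bounded and $f$ has eventually monotone sums along $\{m_k\}$, then $f$ satisfies the conditions of Theorem 1.*

*Proof* Lemma 4 gives (7), with $\varphi=f$, for every $\chi_0\in C_c^\infty(\Omega)$. The argument following (7) gives (ii). □

## 4 Monotonicity on a Single Segment

We return to arbitrary $n$ and fix $x_0,x\in\Omega$. If $f$ is differentiable and its restriction to $[x_0,x]$ is symmetric about the midpoint, then $A_m=0$, and the sums are nondecreasing by (2). We therefore look at the odd part of the restriction, which is one half of

$$\Theta(t):=f(x_0+t(x-x_0))-f(x-t(x-x_0)),\qquad0<t<1.$$

**Theorem 3** (a) *If $S_m(x_0,x)$ is eventually nondecreasing, then $\Theta\in C^{1,\gamma}_{\rm loc}((0,1))$ for every $0<\gamma<1$.*

(b) *If both $S_m(x_0,x)$ and $S_m(x,x_0)$ are eventually nondecreasing, then $\Theta\in W^{2,p}_{\rm loc}((0,1))\cap H^\sigma_{\rm loc}((0,1))$ for all $p<\infty$ and $\sigma<5/2$.*

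The averaging over endpoints used in Lemma 3 is no longer available. We use Möbius inversion instead, as is customary for the trapezoidal rule [10, 12]. The relevant series need not converge absolutely, and we control it by a theorem of H. Davenport [5]. If $\mathfrak m$ denotes the Möbius function, then for every $h>0$,

$$\sum_{j\le T}\frac{\mathfrak m(j)}j\,\psi(j\tau)=\frac{\sin2\pi\tau}\pi+O_h\big((\log T)^{-h}\big),\tag{10}$$

uniformly in $T\ge2$ and irrational $\tau$.

*Proof* Taking one-sided limits shows that (10) holds at every real $\tau$, both with $\psi(j\tau+)$ and with $\psi(j\tau-)$. For $m\in\mathbb Z$ put $b_m:=\frac1\pi\int\sin(2\pi mt)\,d\nu(t)$.

Fix $\varepsilon>0$. Given a positive integer $N$, take $T:=\exp(N^\varepsilon)$ and $h:=1/\varepsilon$. Set $\tau=mt$, combine the two versions of (10) with weights $1-\kappa(t)$ and $\kappa(t)$, and integrate with respect to $\nu$. Uniformly in $m\ge1$, this gives

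$$b_m=\sum_{j\le T}\frac{\mathfrak m(j)}jA_{jm}+O(1/N),\qquad\text{where }\ \sum_{j\le T}\frac1j\le1+N^\varepsilon.\tag{11}$$

Let $\nu_0$ be $\nu$ minus its image under $t\mapsto1-t$, regarded as a measure on $\mathbb R/\mathbb Z$. Then $\nu_0=\Theta''$ on $(0,1)$ and $\hat\nu_0(m)=-2\pi ib_m$. The measure $\nu_1:=(e(-t)-1)\nu_0$ satisfies

$$\hat\nu_1(m)=\hat\nu_1(-m-1)=-2\pi i\,(b_{m+1}-b_m).\tag{12}$$

(a) By Lemma 1, $A_{m+1}-A_m\le M/m$ for all $m$ from some $m_0$ on. So for $N\ge m_0$,

$$\sum_{m=N}^{2N-1}|A_{m+1}-A_m|\le\sum_{m=N}^{2N-1}\frac{2M}m+A_N-A_{2N}\le3M.$$

Applying this with $jN$ in place of $N$ gives $\sum_{m=N}^{2N-1}|A_{j(m+1)}-A_{jm}|\le3M$ for every $j\ge1$. By (11) and (12),

$$\sum_{m=N}^{2N-1}|\hat\nu_1(m)|=O(N^\varepsilon).$$

Choosing $\varepsilon<1-\gamma$, we obtain $\sum_{m\ne0}|m|^{\gamma-1}|\hat\nu_1(m)|<\infty$. Hence

$$G(t):=\hat\nu_1(0)\,t+\sum_{m\ne0}\frac{\hat\nu_1(m)}{2\pi im}\,e(mt)$$

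is a primitive of $\nu_1$ that is Hölder continuous of order $\gamma$. The function $q(t):=(e(-t)-1)^{-1}$ is smooth on $(0,1)$, and there $\Theta''=qG'=(qG)'-q'G$. Thus $\Theta'$ is locally Hölder continuous of order $\gamma$.

(b) The two identities in (2) now give $|A_{m+1}-A_m|\le M/m$ for large $m$. For such $m$ it follows that $|A_{j(m+1)}-A_{jm}|\le M/m$ for every $j\ge1$. Taking $N=m$ in (11) and using (12), we get $\hat\nu_1(m)=O(|m|^{\varepsilon-1})$ for every $\varepsilon>0$.

Therefore $\nu_1\in H^r(\mathbb R/\mathbb Z)$ for all $r<1/2$ and, by the Hausdorff–Young inequality, $\nu_1\in L^p$ for all $p<\infty$. The conclusion follows from $\Theta''=q\nu_1$. □

The exponents cannot be improved. Take $x_0=0$ and $x=1$, with $f''=20+\log^+(1/|t-\frac13|)$ or $f''=10+\mathbf 1_{[0,1/3]}$. Both functions have monotone sums by Lemma 2. In the first case $\Theta''$ is unbounded near $\frac13$, and in the second it jumps there.

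In the language of Fejér's problem, part (a) reads as follows.

**Corollary 4** *Let $g:[0,1]\to\mathbb R$ be nondecreasing. If the sums $\frac1m\sum_{i=0}^{m-1}g(i/m)$ are eventually nondecreasing, then $g(t)+g(1-t)$ agrees, outside a countable set, with a function on $(0,1)$ that is locally Hölder continuous of every order less than $1$.*

*Proof* Extend $g$ to $\mathbb R$ by the constants $g(0)$ and $g(1)$, and let $f$ be a primitive of it. Then $g$ is a selection of $\partial f$. For $x_0=0$ and $x=1$, one has $\Theta'(t)=g(t)+g(1-t)$ whenever $g$ is continuous at $t$ and $1-t$. Apply Theorem 3(a). □
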